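\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{fact}[equation]{Fact}
\newtheorem{definition}[equation]{Definition}
\newtheorem{problem}[equation]{Problem}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\mR}{{\rightarrow}}
\newcommand{\mL}{{\leftarrow}}
\newcommand{\mU}{{\uparrow}}
\newcommand{\mD}{{\downarrow}}
\newcommand{\jU}{{\Uparrow}}
\newcommand{\jD}{{\Downarrow}}
\newcommand{\jL}{{\Leftarrow}}
\newcommand{\W}{{\bullet}}

\title{Generalized Parametric Path Problems Are Hard\\
with Two Fixed Piecewise Linear Weights}
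\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized path problem, the edge functions of a path are composed and
applied to an initial value $x_0$. Gajjar, Varma, Chatterjee and Radhakrishnan
solved the scalar problem for linear functions, and proved it $\NP$-hard for
piecewise linear functions that are part of the input. We show that the initial
value alone can carry the hardness. There are two fixed continuous piecewise
linear functions such that, given a rational $x_0$ in binary and $n$ in unary,
finding a composition of length $n$ with the least value at $x_0$ is $\NP$-hard.
Hence, unless $\NP\subseteq\Ppoly$, no data structure of polynomial size answers
these queries in polynomial time.

We also consider $n$ copies of a fixed layer with rational linear weights,
followed by one edge of weight $|x|$. Deciding whether the optimum is zero takes
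polynomial time if the slopes lie in a multiplicative group of rank at most one.
For every group of larger rank, it is $\NP$-complete for some fixed layer. With
two parameters, a fixed layer of affine weights is hard without the non-linear
edge.
\end{abstract}

\section{Introduction}

In many routing and planning tasks an edge transforms a quantity: a road turns a
departure time into an arrival time, and a transaction turns one balance into
another. Gajjar, Varma, Chatterjee and Radhakrishnan \cite{GVCR21} introduced a
common model for such tasks.

\begin{definition}[\cite{GVCR21}]
An instance of the Generalized Path Problem (GPP) consists of a directed acyclic
graph with vertices $s$ and $t$, a weight $w_e:\R^k\to\R^k$ on each edge $e$, and
vectors $L,x_0\in\R^k$. An $s$-$t$ path $(e_1,\dots,e_r)$ is optimal if it
maximizes $L\cdot(w_{e_r}\circ\dots\circ w_{e_1})(x_0)$. In GPP with
preprocessing (PGPP), everything but $x_0$ is known in advance.
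\end{definition}

In the \emph{scalar} case $k=1$ we take $L=-1$. The final value, called the
\emph{cost} of the path, is then minimized. As in \cite{GVCR21}, a \emph{linear}
weight is a function $ax+b$. That paper shows that scalar GPP with linear weights
has a polynomial time algorithm, and that its optimal paths for all $x_0$ fit in
a table of quasi-polynomial size. It then gives three obstacles to extending
these results. One edge of weight $|x|$ makes GPP $\NP$-hard, and so does a
second parameter. Finally, let $G_n$ be the graph on $s=v_0,v_1,\dots,v_n=t$ with
two edges, of weights $f_0$ and $f_1$, from each vertex to the next. For
$f_0(x)=|3x-1|$ and $f_1(x)=|3x-2|$, its table needs $2^n$ entries.

None of these obstacles rules out fast algorithms for a fixed stock of weights.
The two reductions write their input into the coefficients. The third example
does have fixed weights, but its queries are easy. Every value that reaches $v_i$
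($i\ge1$) is non-negative and congruent to $\pm3^ix_0$ modulo $1$, so at most two
such values lie in $[0,1)$. Both functions are increasing on $[1,\infty)$ and
preserve it, so only the least value in that range matters. Three labels per
vertex therefore suffice.

We show that all three obstacles can be made computational with the weights
\emph{and} the shape of the graph fixed. Besides $G_n$, we use graphs that repeat
one layer.

\begin{definition}
A \emph{network} $H$ is a finite directed graph, possibly with cycles and
parallel edges, with vertices $s,t$ and weights $a_ex+b_e$, where $a_e,b_e\in\Q$
and $a_e\ne0$. The acyclic graph $H^{[n]}$ has vertices $(v,i)$ for
$0\le i\le n$, and a copy of each edge $(u,v)$ from $(u,i-1)$ to $(v,i)$. Its
source is $(s,0)$ and its sink is $(t,n)$.
\end{definition}

\begin{problem}[$\Zero(H)$, for a fixed network $H$]
\emph{Input:} $n\ge1$ in unary and $x_0\in\Q$ in binary.\\
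\emph{Output:} Whether $H^{[n]}$, followed by one edge of weight $|x|$, has a
path of cost $0$ at $x_0$. Equivalently, whether some $s$-$t$ walk in $H$ with
$n$ edges takes $x_0$ to $0$.
\end{problem}

If the slopes of $H$ are products of powers of two numbers $\alpha$ and $\beta$,
a walk of cost $0$ expresses $x_0$ as a sum of monomials $\alpha^a\beta^b$. We
draw an instance of \textsc{Exact Cover} in the $(a,b)$-plane and let $x_0$ be
the sum of its points. The difficulty is that $x_0$ has a great many other
representations of this kind. We exclude them by combining $p$-adic estimates
with an exact count of the edges that a walk must use.

\paragraph{Our Contributions.}
The \emph{rank} of a subgroup $\Gamma$ of $\Q^\times$ is the largest number of
multiplicatively independent elements in it.
\begin{enumerate}
\item If the slopes of $H$ lie in a group of rank at most one, $\Zero(H)$ is
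solvable in polynomial time (see Section~\ref{sec:algo}).
\item For every $\Gamma$ of rank at least two, $\Zero(H)$ is $\NP$-complete for
some fixed $H$ with slopes in $\Gamma$. The six weights $x$, $x-1$, $2x$, $x/2$,
$3x$, $x/3$ are enough (see Section~\ref{sec:hard}).
\item For one fixed pair of continuous piecewise linear functions $f_0,f_1$,
scalar GPP on $G_n$ is $\NP$-hard. Unless $\NP\subseteq\Ppoly$, it has no data
structure with polynomial size and query time (see Section~\ref{sec:pair}).
\item GPP with $k=2$ is $\NP$-hard on the graphs that repeat one fixed layer of
affine weights (see Section~\ref{sec:two}).
\end{enumerate}
The third result is minimal in three respects. With one function there is only
one path. Linear functions are handled by the algorithm of \cite{GVCR21}. For
non-decreasing functions it suffices to keep the least value at each vertex.

\section{Applications and Related Works}

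\subsection{Applications to Transportation.}
With non-decreasing (FIFO) piecewise linear arrival times, earliest arrival
queries are easy and the arrival function has quasi-polynomial size \cite{FHS14}.
Networks without the FIFO property were studied by Orda and Rom \cite{OR90}, and
Zeitz \cite{Zei23} proved strong $\NP$-hardness when the travel times are part of
the input. If the weights may change from layer to layer, hardness in spite of
preprocessing already follows from Lobstein's theorem on \textsc{Subset Sum}
\cite{Lob90}. What is new here is that a description of constant size, repeated
$n$ times, suffices.

\paragraph{Example: A Uniform Corridor.}
One may read $G_n$ as a corridor of $n$ identical segments with two roads each,
where $x$ is the delay relative to a timetable. By Theorem~\ref{thm:pair}, the
initial delay alone can make the choice of roads intractable. Our functions are
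artificial and are not meant to resemble measured traffic.

\subsection{Applications to One-Register Machines.}
A network is a machine with one register and affine updates. Over $\Z$,
reachability for such machines is $\NP$-hard \cite{Fre13} and in fact
$\mathsf{PSPACE}$-complete \cite{JK20}, even with one state and a bounded number
of maps \cite{SA27}. In these results the coefficients belong to the input. For a
fixed machine whose slopes are powers of one integer $q$ and whose intercepts lie
in $\Z[1/q]$, Cadilhac, Chistikov and Zetzsche \cite{CCZ20} decide in logarithmic
space whether a given map is computed by some run. We borrow their picture of a
cursor that adds to a number at its current position. Reachability over $\Q$
without a bound on the length, discussed in \cite{JK20}, is a separate question.
Our problems are in $\NP$, and the issue is whether a fixed machine can encode a
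hard problem in runs of polynomial length.

With more room, hardness of this kind is familiar. Piecewise linear maps of the
\emph{plane} simulate Turing machines step by step \cite{KCG94}, and bounded-time
reachability between regions is $\NP$-complete from dimension two on
\cite{BBGP16}. Optimal switching between two matrices is $\NP$-hard when their
dimension grows \cite{WH20}. Algebraically independent slopes give the wreath
product $\Z\wr\Z^2$, in which words encode travelling salesman tours \cite{Par92}
and tilings \cite{LS11}. These encodings are the starting point of our reduction,
but they rely on distinct monomials being linearly independent, which fails for
rational slopes. We know of no earlier $\NP$-hardness result for a bounded number
of steps of a fixed rational system on the line.

\section{Algorithm for Fixed Networks of Rank One}\label{sec:algo}

In this section, we treat slopes that are, up to sign, powers of one rational
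number.

\begin{theorem}\label{thm:algo}
Let $H$ be a fixed network whose slopes generate a group of rank at most one.
Then $\Zero(H)$ can be solved in polynomial time.
\end{theorem}

Write each weight as $w_e(x)=(x-d_e)/\mu_e$. By induction on $n$, a walk
$e_1,\dots,e_n$ takes $x_0$ to $0$ if and only if
\begin{equation}\label{eq:sum}
x_0=\sum_{i=1}^n d_{e_i}\,\mu_{e_1}\cdots\mu_{e_{i-1}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Every $\mu_e$ has the form $\pm\rho^j$, where $\rho=u/v>1$ is in lowest terms. We
simplify \eqref{eq:sum} in three ways. We store the sign of the running product
in the vertex and absorb it into $d_e$. We subdivide all edges equally often,
which multiplies $n$ by a constant, until $\mu_e\in\{\rho^{-1},1,\rho\}$. We
scale $x_0$ and all the $d_e$ so that the latter are integers, of absolute value
at most a constant $C$.

Lift the walk to $V(H)\times\{-n,\dots,n\}$, where the second coordinate, the
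\emph{position}, is the exponent of the running product. Try each possible last
vertex. By Euler's theorem, a multiset of $n$ lifted edges forms a walk with the
prescribed ends exactly when it satisfies the degree conditions of such a walk,
touches the first vertex, and is connected. Equation \eqref{eq:sum} becomes
$x_0=\sum_ic_i\rho^i$, where $c_i$ is the sum of $d_e$ over the chosen edges with
tail at position $i$.

For $i=-n,\dots,n$ in turn, choose the multiplicities of the edges within
position $i$ and between positions $i$ and $i+1$, and check the conditions at
position $i$. It is enough to remember:
\begin{itemize}[noitemsep]
\item the multiplicities between $i$ and $i+1$, and the number of edges chosen so
far;
\item which vertices at these two positions are touched, how they are grouped
into components, and whether a component has been completed (it must then be the
only one);
\item the partial sum $S_i=\sum_{j\le i}c_j\rho^j$.
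\end{itemize}
The first two items take polynomially many values, since $H$ is fixed. For the
third, note that $S_i\rho^{-i}$ lies in $\Z[1/u]$ and has absolute value at most
$Cn$. We may discard $S_i$ unless $(x_0-S_i)\rho^{-i}\in\Z[1/v]$, because the
remaining terms have this property. Two surviving values of $S_i\rho^{-i}$ differ
by an element of $\Z[1/u]\cap\Z[1/v]=\Z$. So at most $2Cn+1$ values survive, and
dynamic programming takes polynomial time.
\end{proof}

\section{Hardness of Scalar GPP on a Fixed Network}\label{sec:hard}

In this section, we prove that Theorem~\ref{thm:algo} extends to no other group
of slopes, unless $\mathsf{P}=\NP$.

\begin{theorem}\label{thm:hard}
Let $\Gamma\le\Q^\times$ have rank at least two. There is a network $H$ with
slopes in $\Gamma$ for which $\Zero(H)$ is $\NP$-complete. For
$\Gamma=\langle2,3\rangle$, all weights can be taken from
$\{x,\ x-1,\ 2x,\ x/2,\ 3x,\ x/3\}$.
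\end{theorem}

Let $v_p$ denote the $p$-adic valuation. The group $\Gamma$ contains two positive
independent elements, and the matrix of their valuations has a non-zero
$2\times2$ minor. Taking products of their powers, we obtain primes $p\ne q$ and
positive $\alpha,\beta\in\Gamma$ with
\[
v_p(\alpha)>0,\qquad v_q(\alpha)=0,\qquad v_p(\beta)=0,\qquad v_q(\beta)>0.
\]
We also fix a large integer $K\ge5$. Constants hidden in $O(\cdot)$ depend only
on $\alpha$ and $\beta$, and not on $K$.

\subsection{Runs and Marks.}
Our machine has a register $x$ and eight letters. The letter $\W$ (\emph{write})
replaces $x$ by $x-1$. The other letters are \emph{moves}, and replace $x$ by
$x/\mu$ according to this table.
\[
\begin{array}{c|ccccccc}
\text{letter}&\mR&\mL&\mU&\mD&\jU&\jD&\jL\\\hline
\mu&\alpha&\alpha^{-1}&\beta&\beta^{-1}&\beta^{K}&\beta^{-K}&\alpha^{-K^2}
\end{array}
\]
A \emph{run} executes a word from an initial value $x_0$. Its \emph{head} $m$ is
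the product of the factors $\mu$ used so far. Each write makes a \emph{mark},
which is the current value of the head. At all times,
\begin{equation}\label{eq:inv}
mx=x_0-(\text{sum of the marks made so far}).
\end{equation}
Thus a run ends at $0$ exactly when its marks add up to $x_0$.

We analyse two settings together. The second is needed only in
Section~\ref{sec:pair}.
\begin{itemize}
\item In the \emph{plain} setting, runs are as above, and a \emph{monomial} is a
number $\alpha^a\beta^b$.
\item In the \emph{balanced} setting, $\alpha=p=2$ and $\beta=q=3$. At every move
the run may multiply $\mu$ by a \emph{correction} $\pm5^j$ of its choice, with
$|j|\le K^2+4$. A monomial is a number $\pm2^a3^b5^c$. A run is
\emph{$\Lambda$-bounded} if $1/\Lambda\le|x|\le\Lambda$ before each of its
letters.
\end{itemize}
In both settings, $a$ is the \emph{column} of the monomial and $b$ is its
\emph{level}. They are determined by $v_p$ and $v_q$, respectively.

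\begin{fact}\label{fact:basic}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item Suppose some monomials add up to a monomial $z$. Then one of them has
column at most that of $z$. If their levels are distinct, the lowest is the level
of $z$.
\item In a non-empty signed sum of monomials that vanishes, the lowest level
occurs at least twice.
\item If $\xi\ne1$ is a fraction whose numerator and denominator have absolute
value at most $2^J$, then $v_r(\xi-1)\le J+1$ for every prime $r$.
\item In a $1000$-bounded run with $w\ge1$ writes, every mark $m$ has
$\bigl|\ln|m|\bigr|=O(w)$.
\end{enumerate}
\end{fact}

\begin{proof}
Parts (i) and (ii) are the ultrametric inequality. In (iii), the numerator of
$\xi-1$ is a non-zero integer of absolute value at most $2^{J+1}$. For (iv), the
product $mx$ starts at $x_0$ and is unchanged by moves. A write that is not the
last letter multiplies it by $(x-1)/x$, whose absolute value is in
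$[10^{-6},10^6]$. Hence $\ln|mx|=O(w)$ before every letter, while $\ln|x|=O(1)$.
\end{proof}

The next lemma adapts Lenstra's gap argument for lacunary polynomials
\cite{Len99}.

\begin{lemma}\label{lem:gap}
Suppose a signed sum of at most $J$ monomials vanishes, and all their levels lie
in $[-J,J]$. In the balanced setting, suppose also that
$\bigl|\ln|m|\bigr|\le J$ for each term $m$. Then the terms split into
\emph{clusters}, each with sum zero, that occupy disjoint intervals of columns of
length $O(J^2)$.
\end{lemma}

\begin{proof}
Let $\nu$ range over the real and the $p$-adic absolute values of $\Q$, so that
$\sum_\nu\ln|S|_\nu=0$ for every rational $S\ne0$. In the plain setting put
$\theta_\nu=\ln|\alpha|_\nu$. In the balanced setting put $\theta_2=-\ln2$,
$\theta_5=\ln2$, and $\theta_\nu=0$ otherwise. In both cases the $\theta_\nu$ add
up to zero and are not all zero. A term $m$ in column $a$ satisfies
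\[
\ln|m|_\nu=a\theta_\nu+O(J),
\]
and $|m|_\nu=1$ outside a fixed finite set of $\nu$. (For $\nu=5$ in the balanced
setting, use $\ln|m|_5=a\ln2+b\ln3-\ln|m|$.)

Let $a<a'$ be consecutive occupied columns. Let $S$ be the sum of the terms in
columns at most $a$, so that the other terms add up to $-S$. Bound $|S|_\nu$
using the first group if $\theta_\nu\ge0$, and using the second group otherwise.
If $S\ne0$, this gives
\[
0=\sum_\nu\ln|S|_\nu\le-(a'-a)\sum_{\theta_\nu>0}\theta_\nu+O(J).
\]
So $S=0$ whenever $a'-a>CJ$, for a suitable constant $C$. Cut the sum at all such
gaps.
\end{proof}

\subsection{The Program and the Query.}
The machine may execute the words of the fixed regular expression
\[
\mathcal E=\mathcal E_1\ \jD^*\,\W\,\jU^*\ \mathcal E_2\ \jL^*\,\W ,
\]
where
\begin{align*}
\mathcal E_1&=\Bigl(\bigl((\mR\mU)^+\mR^+\W\bigr)^3\,(\mR^+\W)^*\,
                    \bigl((\mR\mD)^+\mR^+\W\bigr)^3\,(\mR^+\W)^*\Bigr)^+,\\
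\mathcal E_2&=\bigl((\mathcal S\mid\mathcal S^7)\,\mU\,\mL^+\W\bigr)^+,
\qquad\qquad \mathcal S=\mU^+\mR^+\W .
\end{align*}
We call $\mathcal E_1$ and $\mathcal E_2$ \emph{Phase 1} and \emph{Phase 2}.
Phase 1 moves rightwards while zigzagging vertically, and will check the elements
of a set system. Phase 2 moves upwards while zigzagging horizontally, and will
check the sets. The marks of Phase 2 have strictly increasing levels.

We reduce from the following problem, which is $\NP$-complete \cite{Gon85}. We
are given $N$ elements and $N$ sets of size three, with each element in exactly
three sets. We must decide whether some of the sets partition the elements. By
taking disjoint copies, we may assume that $N$ exceeds any given constant.
Replace element $i$ by twins $2i-1$ and $2i$. This gives sets
$S_1,\dots,S_N\subseteq\{1,\dots,2N\}$ of size six, and does not change the
answer.

The construction has a level unit $\eta$ and a column unit $M$. Put
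\[
h=(8N+3)\eta,\qquad b^*=8N\eta+2,\qquad Y=2Nh,\qquad \tau=2N(Y+5)+2N+4,
\]
\[
\Delta=2N(Y+5)M,\qquad F=\Delta^3.
\]
We allow any integers $1\le\eta\le4N^3$ and $\tau^3\le M\le4\tau^6$. In the plain
setting we take $\eta=1$ and $M=\tau^3$. We now place $\tau$ monomials, called
\emph{tokens}.
\begin{description}
\item[Data tokens.] If $e$ is the $i$-th smallest element of $S_j$, there is a
token $(j,e)$ at level $(8j-6+i)\eta$.
\item[Posts.] Each element $e$ has $Y+2$ posts, at level $h$ if $e$ is odd and at
level $0$ if $e$ is even.
\end{description}
The \emph{block} of $e$ lists its three data tokens and then its posts. The data
tokens are listed by increasing level if $e$ is odd, and by decreasing level if
$e$ is even. Concatenate the blocks of $1,\dots,2N$, and give their tokens the
columns $M,2M,\dots,\Delta$.
\begin{description}
\item[Anchors.] For $0\le j\le N$, the token $r_j$ has column $(N+1-j)F$ and
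level $8j\eta+1$. The token $\ell_j$ has column $-(N+1-j)F$ and level $8j\eta+2$.
\end{description}
Let $Z$ be the horizontal length of the tour that starts in column $\Delta$ and
visits $r_0,\ell_0,r_1,\dots,r_N,\ell_N$. Put
\[
\lambda=\Delta+Y+b^*+Z+\tau,\qquad T=4\lambda .
\]
\begin{description}
\item[Beacons.] The token $z_1$ has column $\Delta$ and level $-K\lambda$. The
token $z_2$ has column $-F-K^2\lambda$ and level $b^*$.
\end{description}
The query $x_0$ is the sum of all tokens. In the balanced setting, a token may be
any monomial with the stated column and level whose absolute value is in
$[1/2,100]$. The number $T$ is polynomial in $N$, and $x_0$ has $O(K^2T)$ bits.

The anchors and data tokens have distinct levels, all strictly between $0$ and
$h$. In order of level, they are
\begin{equation}\label{eq:order}
r_0,\ \ell_0,\ (\text{tokens of }S_1),\ r_1,\ \ell_1,\ \dots,\
(\text{tokens of }S_N),\ r_N,\ \ell_N,
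\end{equation}
and within each set this is also the order from left to right.

\begin{lemma}\label{lem:complete}
If an exact cover exists, then some word of $\mathcal E$ of length $T$ writes
once at the column and level of each token, and nowhere else.
\end{lemma}

\begin{proof}
Phase 1 writes, from left to right, the posts and the data tokens of the sets
\emph{outside} the cover. Each block has two such data tokens. So an odd block
gives three ascents followed by writes at a constant level, and an even block
gives three descents followed by writes at a constant level. As $M>h$, this fits
$\mathcal E_1$. It takes $\Delta$ horizontal and $Y$ vertical moves, and ends in
column $\Delta$ at level $0$.

Next, $\jD^\lambda\W\jU^\lambda$ writes $z_1$ and returns. Phase 2 writes the
anchors and the data tokens of the sets in the cover, in the order
\eqref{eq:order}. This fits $\mathcal E_2$, and takes $Z$ horizontal and $b^*$
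vertical moves. Finally, $\jL^\lambda\W$ writes $z_2$. The total length is
$\Delta+Y+Z+b^*+\tau+3\lambda=T$.
\end{proof}

\subsection{Excluding All Other Representations.}
The converse is the heart of the proof.

\begin{lemma}\label{lem:sound}
Suppose a run on a word of $\mathcal E$ of length at most $T$ takes $x_0$ to $0$.
In the balanced setting, suppose also that it is $1000$-bounded. If $K$ and $N$
exceed suitable constants depending only on $\alpha$ and $\beta$, then an exact
cover exists.
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, the sum of the marks minus the sum of the tokens is zero. We
show that the marks are exactly the tokens. Let $m_1$ be the mark made between
the two phases, and let $m_2$ be the last mark.

\paragraph{Step 1: the beacons.}
All terms other than $m_2$ and $z_2$ have columns in $[-T,T]$. Therefore
\[
v_p(m_2/z_2-1)\ge K^2\lambda-T=(K^2-4)\lambda>0 .
\]
In particular, $m_2$ and $z_2$ have the same column. Their levels differ by
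$O(KT)$. In the balanced setting, Fact~\ref{fact:basic}(iv) shows that their
exponents of $5$ also differ by $O(KT)$. So the numerator and denominator of
$m_2/z_2$ are bounded by $2^{O(K\lambda)}$. For large $K$,
Fact~\ref{fact:basic}(iii) forces $m_2=z_2$. Hence Phase 2 ends at level $b^*$.

Cancel $m_2$ against $z_2$. All remaining terms other than $m_1$ and $z_1$ have
level at least $-T$, so
\[
v_q(m_1/z_1-1)\ge(K-4)\lambda>0 .
\]
Thus $m_1$ and $z_1$ have the same level, and their columns differ by at most
$T$. As before, the numerator and denominator of $m_1/z_1$ are bounded by
$2^{O(\lambda)}$, and $m_1=z_1$ for large $K$. Hence Phase 1 contains exactly
$\Delta$ letters $\mR$. Cancel $m_1$ against $z_1$.

\paragraph{Step 2: locating the anchors approximately.}
Phase 1 makes at most $\Delta$ marks, with columns in $[0,\Delta]$ and levels in
$[-\Delta,\Delta]$. By Fact~\ref{fact:basic}(ii), the first mark of Phase 2 has
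level at least $-\Delta$. So Phase 2 makes $O(\Delta)$ marks. By
Fact~\ref{fact:basic}(iv) in the balanced setting, and directly in the plain one,
Lemma~\ref{lem:gap} applies with $J=O(\Delta)$. It gives clusters of width
$O(\Delta^2)$.

Since $F=\Delta^3$, the cluster of an anchor contains no other token and no mark
of Phase 1. Its marks have distinct levels and add up to the anchor. By
Fact~\ref{fact:basic}(i), the earliest of them has the level of the anchor. Call
this mark $\hat r_j$ or $\hat\ell_j$, as appropriate. Comparing levels, we see
that these marks are made in the order
\begin{equation}\label{eq:tour}
\hat r_0,\ \hat\ell_0,\ \hat r_1,\ \hat\ell_1,\ \dots,\ \hat r_N,\ \hat\ell_N,
\end{equation}
and that no mark is made between $\hat r_j$ and $\hat\ell_j$. The mark
$\hat\ell_N$ has level $b^*$, so it is the last mark of Phase 2 and the only mark
in its cluster. Hence $\hat\ell_N=\ell_N$, and the run has exactly $\lambda$
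letters $\jL$.

\paragraph{Step 3: counting letters.}
Let $y$ be the number of vertical moves in Phase 1, and $y'$ the number of
letters $\jD$. Let $y''$ be the number of letters $\jU$ plus the number of
letters $\mU$ in Phase 2. Let $z$ be the number of horizontal moves in Phase 2,
and $w$ the total number of writes. The length of the run is
$\Delta+y+y'+y''+z+\lambda+w\le T$, that is,
\begin{equation}\label{eq:budget}
\underbrace{(y+y'-\lambda-Y)}_{E_1}+\underbrace{(y''-\lambda-b^*)}_{E_2}
+\underbrace{(z-Z)}_{E_3}+\underbrace{(w-\tau)}_{E_4}\le0 .
\end{equation}
We will show that all four terms are non-negative.

The mark $\hat r_0$ has level $1$, so Phase 2 starts at a level $b_0\le0$.
Therefore $y''=(K\lambda+b_0)/K+b^*-b_0$, and
\[
E_2=|b_0|(1-1/K)\ge0.
\]
Since $m_1$ has level $-K\lambda$, we have $y+Ky'\ge K\lambda$, and so
$E_1\ge y/2-Y$. Also $E_4\ge-\tau$. With \eqref{eq:budget}, these bounds give
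$z\le Z+Y+\tau$.

\paragraph{Step 4: the horizontal tour cannot be shortened.}
The tour from column $\Delta$ through \eqref{eq:tour} has horizontal length at
least $Z-O(N\Delta^2)$. Suppose that a mark in the cluster of $r_j$ is made after
$\hat\ell_j$, or that a mark in the cluster of $\ell_j$ is made after
$\hat r_{j+1}$. This mark is made between two consecutive members of
\eqref{eq:tour}. Both lie on the same side of it, at distance at least
$F-O(\Delta^2)$, because the anchors approach the centre as $j$ grows. Then
$z\ge Z+2F-O(N\Delta^2)>Z+Y+\tau$, a contradiction.

It follows that $\hat r_j$ is the only mark in its cluster, so $\hat r_j=r_j$.
For $j<N$, it also follows that all marks in the cluster of $\ell_j$ are made
between $r_j$ and $r_{j+1}$. By Fact~\ref{fact:basic}(i), one of them is at least
as far left as $\ell_j$. Together with $\hat\ell_N=\ell_N$, this shows that
$E_3\ge0$.

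\paragraph{Step 5: the marks are the tokens.}
Now \eqref{eq:budget} gives $y/2+w\le Y+\tau$, so $y$ and $w$ are $O(\tau)$. The
marks of Phase 1 have levels in $[-y,y]$. By Fact~\ref{fact:basic}(ii), those of
Phase 2 have levels in $[-y,b^*]$. We can therefore apply Lemma~\ref{lem:gap}
again, this time with $J=O(\tau)$. The new clusters have width $O(\tau^2)<M$. So
the $\tau-2$ remaining tokens lie in different clusters, each of which contains a
mark. In particular, $E_4\ge0$.

Since $w\le\tau+Y$, at most $Y$ of these clusters contain two or more marks.
Every other token equals a mark. Hence at least two posts of each block are
marks. They have the same level, so at least one of them is made in Phase 1. As
Phase 1 moves rightwards, it visits the levels $h,0,h,0,\dots,h,0$ in this order,
once for each block. This takes at least $2Nh=Y$ vertical moves. Reaching level
$-K\lambda$ afterwards takes at least $\lambda$ more vertical letters. So
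$E_1\ge0$.

All four terms in \eqref{eq:budget} must now vanish. From $E_4=0$, the marks are
exactly the tokens, each made once. From $E_2=0$ we get $b_0=0$, so the marks of
Phase 2 have levels in $[1,b^*]$. Thus Phase 1 writes all the posts, Phase 2
writes all the anchors, and each data token is written by exactly one phase.

\paragraph{Step 6: reading off the cover.}
Suppose Phase 1 writes $k_e$ data tokens in the block of $e$. Label each of its
writes by the sign of the change in level since the previous write, or since the
start. The block of $e$ contributes $k_e+1$ equal non-zero signs, followed by
zeros. In $\mathcal E_1$, each maximal group of equal non-zero signs has length
three. So $k_e=2$, and Phase 2 writes exactly one data token of each element.

Label each write of Phase 2 by the direction of the horizontal moves just before
it. By \eqref{eq:order}, the leftward writes are $\ell_0,\dots,\ell_N$. Between
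$\ell_{j-1}$ and $\ell_j$ come some tokens of $S_j$ and then $r_j$. In
$\mathcal E_2$ such a group has length one or seven, so Phase 2 writes either
none or all of the tokens of $S_j$. The sets whose tokens it writes form an exact
cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A walk can be guessed and evaluated in polynomial time, so $\Zero(H)\in\NP$ for
every $H$. Take a finite automaton for $\mathcal E$, without empty transitions,
with one initial state $s$ and one accepting state $t$. Label each transition by
the linear function of its letter in the plain setting, and call the result $H$.
By \eqref{eq:inv} and Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the pair
$(T,x_0)$ is a positive instance of $\Zero(H)$ exactly when an exact cover
exists.

For $\Gamma=\langle2,3\rangle$, take $\alpha=2$ and $\beta=3$. Replace each
transition by a path of exactly $K^2$ edges with the six listed weights, padding
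with the identity, and use $n=K^2T$.
\end{proof}

\begin{remark}
The last edge may have weight $x^2$ in place of $|x|$. In both cases it is hard
to tell a zero optimum from a positive one, so every multiplicative approximation
is $\NP$-hard as well.
\end{remark}

\section{Lower Bound for Scalar PGPP with Two Fixed Weights}\label{sec:pair}

In this section, we move the states of the automaton into the register. What
remains of the graph is $G_n$.

\begin{theorem}\label{thm:pair}
There are continuous piecewise linear functions $f_0,f_1:\R\to[0,\infty)$, with
finitely many pieces and rational coefficients, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item Given $n$ in unary and $x_0\in\Q$ in binary, it is $\NP$-complete to decide
whether $G_n$ has a path of cost $0$ at $x_0$.
\item Suppose each $G_n$ can be preprocessed, in any amount of time, into a
string of $n^{O(1)}$ bits from which a fixed polynomial time algorithm finds an
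optimal path for every rational query. Then $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

Each state will occupy an interval of the line, so the register has to stay
bounded. This is the purpose of the balanced setting and of the twin elements.

\begin{lemma}\label{lem:balance}
In the balanced setting, we can choose $\eta$, $M$ and the tokens in polynomial
time, with $\eta$ and $M$ depending only on $N$, so that $|x_0|\le500$ and the
following holds. If an exact cover exists, then some $500$-bounded run on a word
of $\mathcal E$ of length $T$ takes $x_0$ to $0$.
\end{lemma}

\begin{proof}
By Dirichlet's theorem, for every real $\theta$ and positive integer $Q$, some
$s\theta$ with $s\in\{1,\dots,Q\}$ is within $1/Q$ of an integer. Apply this to
$\log_53$ with $Q=4N^3$, and then to $\tau^3\log_52$ with $Q=4\tau^3$. We obtain
$\eta$ and $M$ in the allowed ranges, and integers $c_1,c_2$, such that
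\[
\zeta_1=3^\eta5^{-c_1},\quad\zeta_2=2^M5^{-c_2}
\qquad\text{satisfy}\qquad
|\zeta_1-1|\le N^{-3},\quad|\zeta_2-1|\le\tau^{-3}.
\]
Exhaustive search finds the least such $\eta$ and $M$ in polynomial time.

Give a data token of element $e$, in column $iM$ and at level $j\eta$, the value
$(-1)^e\zeta_2^{\,i}\zeta_1^{\,j}$. As $i\le\tau$ and $j\le8N$, this is
$(-1)^e+O(N^{-2})$. For large $N$, the errors of all $6N$ data tokens add up to
at most $1$ in absolute value. Next, list the posts from left to right, followed
by $r_0,\ell_0,\dots,r_N,\ell_N$. Give each an absolute value in $[1,5)$. Make it
negative if the sum of its predecessors in the list is positive, and positive
otherwise. Every prefix of the list then has its sum in $[-5,5]$. Give the two
beacons values in $[20,100)$. The signs of all the data tokens cancel, so
$|x_0|\le206$.

Now take the word of Lemma~\ref{lem:complete}. Each write in it directly follows
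a move. Choose the correction of that move so that the head equals the token, and
choose the other corrections so that $|m|\in[1,5)$. Then $|m|\in[1/2,100]$
throughout, so corrections with $|j|\le K^2+4$ suffice. The marks are the tokens,
and the run ends at $0$.

It remains to bound the register. Phase 1 writes data tokens with the sign
pattern $-,-,+,+$ repeated, and Phase 2 with the pattern $-,+$ repeated. The
posts and anchors are written in the order of our list. So at any time, the
written tokens other than beacons have a sum of absolute value at most $2+1+5=8$.
The unwritten ones therefore have a sum of absolute value at most $16$. Before
each letter, one or both beacons are unwritten. By \eqref{eq:inv},
$mx\in[4,216]$, and so $|x|\in[1/25,432]$.
\end{proof}

A second difficulty comes from continuity. The pieces that join the intervals of
different states may send an illegal value back into a legal interval. We choose
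these pieces so that using one leaves a permanent trace in the denominator. Call
a line $\sigma y+\xi$ with $\sigma,\xi\in\Q$ a \emph{trap} if $v_7(\sigma)=-1$
and $v_7(\xi)=-2$.

\begin{lemma}\label{lem:extend}
Let $C\subseteq U\subseteq\R$, where $C$ is a non-empty finite union of compact
intervals and $U$ is a finite union of open intervals. Let
$\varphi:U\to[0,\infty)$ be continuous and piecewise linear, with finitely many
pieces and rational coefficients, and positive on $U\setminus C$. Then there is a
function $f:\R\to[0,\infty)$ of the same kind that agrees with $\varphi$ on $C$,
and such that for every $y$, either $y\in U$ and $f(y)=\varphi(y)$, or $f(y)$ is
the value of a trap at $y$.
\end{lemma}

\begin{proof}
Enlarge the components of $C$ on both sides to disjoint compact intervals in $U$,
with $\varphi$ linear and positive near each new endpoint. Let $f=\varphi$ on
these intervals. Bridge each bounded gap by a tent, that is, a steeply rising
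segment followed by a steeply falling one. On the two unbounded gaps use steep
rays going upwards. Choose the slopes so that adjacent pieces are not parallel.

The rationals of any prescribed $7$-adic valuation are dense in $\R$. So each new
line can be replaced by an arbitrarily close trap. The points where adjacent
lines meet then move arbitrarily little. If they move little enough, $f$ is still
non-negative, still equals $\varphi$ on $C$, and uses the pieces of $\varphi$
only inside $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Take an automaton for $\mathcal E$ in which the only accepting state is entered
by the final $\W$ and has no outgoing edge, while every other state has one.
Replace each move by parallel edges, one for each correction, and label all edges
by their linear functions. Choose $d\ge2$ so that all out-degrees are at most
$2^d$. Replace the edges leaving each state by a complete binary tree of depth
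$d$. The last layer of the tree carries the original labels to the original
destinations, with repetitions if needed, and the other edges carry the identity.
Now each letter takes $d$ steps, and each non-accepting state has two outgoing
edges, numbered $0$ and $1$.

Number the accepting state $0$, the initial state $1$, and the others
$2,3,\dots$. We encode state $i$ with register $x$ by $y=10^4i+x$. Fix
$\epsilon\in\{0,1\}$, and suppose edge $\epsilon$ out of state $i\ge1$ leads to
state $i'$ and has label $g$. Define
\[
\varphi_\epsilon(10^4i+x)=|10^4i'+g(x)|
\qquad\text{for }\ \tfrac1{1000}<|x|<1000\ \text{ and }\ |g(x)|<1000 .
\]
Let $U_\epsilon$ be the set of all these points, over all $i\ge1$. Let
$C_\epsilon$ be the subset where $1/500\le|x|\le500$ and $|g(x)|\le500$. The
function $\varphi_\epsilon$ vanishes only where $i'=0$ and $x=1$, and these
points lie in $C_\epsilon$. Let $f_\epsilon$ be the function given by
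Lemma~\ref{lem:extend}. It does not depend on the instance.

Given a set system, construct $x_0$ by Lemma~\ref{lem:balance}, and query $G_n$
with $n=dT$ at $y_0=10^4+x_0$. If an exact cover exists, the run of
Lemma~\ref{lem:balance} gives a path that applies each $f_\epsilon$ only inside
$C_\epsilon$. This path has cost $0$.

For the converse, call a rational $y$ \emph{clean} if $v_7(y)\ge0$, and
\emph{trapped} if $v_7(y)\le-2$. The numbers $y_0$ and $0$ are clean. Each piece
of $\varphi_\epsilon$ has a slope of $7$-adic valuation zero and a clean
intercept, so it preserves both properties. A trap sends a clean number to one of
valuation $-2$, and a trapped number to one of valuation at most $-3$. Hence a
path that ever uses a trap ends at a trapped number, and its cost is not $0$.

So a path of cost $0$ applies some $\varphi_\epsilon$, inside $U_\epsilon$, at
every step. The intervals $(10^4i-1000,10^4i+1000)$ are disjoint, so by induction
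the path follows the automaton, with $1/1000<|x|<1000$ before each step. It can
reach $0$ only by entering the accepting state with register $0$. It therefore
describes a $1000$-bounded run of length $T$ that takes $x_0$ to $0$, and
Lemma~\ref{lem:sound} gives an exact cover. Membership in $\NP$ again follows by
guessing the path. This proves (i).

For (ii), note that $n$ depends only on $N$ and is polynomial in it. With the
preprocessed string for $G_n$ as advice, we compute $y_0$, obtain an optimal path
and test whether its cost is $0$. This decides \textsc{Exact Cover} in polynomial
time with polynomial advice.
\end{proof}

\section{Hardness of Non-Scalar GPP with Fixed Affine Weights}\label{sec:two}

In this section, we trade the non-linear edge of Theorem~\ref{thm:hard} for a
second parameter.

\begin{theorem}
There is a fixed finite directed graph $H$, with rational affine weights
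$\R^2\to\R^2$, such that GPP on $H^{[n]}$ with $L=(0,-1)$ is $\NP$-hard. The
input consists only of $n$ in unary and a rational initial vector.
\end{theorem}

\begin{proof}
Take the network of Theorem~\ref{thm:hard} for $\Gamma=\langle2,3\rangle$, and
replace each weight $ax+b$ by
\[
(x,y)\longmapsto(ax+b,\ a^2y+2abx+b^2).
\]
This map takes $(x,x^2)$ to $(ax+b,(ax+b)^2)$. Start at $(x_0,x_0^2)$. A path
whose scalar weights take $x_0$ to $x$ then has objective value $-x^2$. So the
optimum is $0$ exactly on the positive instances of the original problem
$\Zero(H)$.
\end{proof}

\section{Conclusion \& Discussion}

Fixing the weights and repeating a single layer does not let the algorithm of
\cite{GVCR21} extend to piecewise linear weights, or to affine weights with two
parameters, unless $\mathsf P=\NP$. For a suitable pair of functions on $G_n$, no
compact data structure can replace the table either, unless $\NP\subseteq\Ppoly$.

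Several questions remain. Our $n$ is a large polynomial in the size of the set
system, so we do not obtain a $2^{\Omega(n)}$ lower bound under the Exponential
Time Hypothesis. We have not tried to minimize the number of pieces of $f_0$ and
$f_1$, and we do not know whether two pieces each could suffice.
Theorem~\ref{thm:algo} only decides whether the optimum is zero, and leaves open
the complexity of computing it in rank one. Finally, Theorem~\ref{thm:hard} uses
the states of $H$ in an essential way. It would be interesting to know whether
$\Zero(H)$ can be $\NP$-complete for a network with a single vertex.

\begin{thebibliography}{GVCR21}
\small

\bibitem[BBGP16]{BBGP16} H.~Bazille, O.~Bournez, W.~Gomaa and A.~Pouly. On the
complexity of bounded time and precision reachability for piecewise affine
systems. arXiv:1601.05353, 2016.

\bibitem[CCZ20]{CCZ20} M.~Cadilhac, D.~Chistikov and G.~Zetzsche. Rational
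subsets of Baumslag--Solitar groups. \emph{ICALP}, 2020. arXiv:2006.11898.

\bibitem[FHS14]{FHS14} L.~Foschini, J.~Hershberger and S.~Suri. On the complexity
of time-dependent shortest paths. \emph{Algorithmica} 68, 2014.

\bibitem[Fre13]{Fre13} D.~Fremont. The reachability problem for affine functions
on the integers. arXiv:1304.2639, 2013.

\bibitem[Gon85]{Gon85} T.~F.~Gonzalez. Clustering to minimize the maximum
intercluster distance. \emph{Theoretical Computer Science} 38, 1985.

\bibitem[GVCR21]{GVCR21} K.~Gajjar, G.~Varma, P.~Chatterjee and J.~Radhakrishnan.
Generalized parametric path problems. \emph{UAI}, 2021. arXiv:2102.12886.

\bibitem[JK20]{JK20} S.~Jaax and S.~Kiefer. On affine reachability problems.
\emph{MFCS}, 2020. arXiv:1905.05114.

\bibitem[KCG94]{KCG94} P.~Koiran, M.~Cosnard and M.~Garzon. Computability with
low-dimensional dynamical systems. \emph{Theoretical Computer Science} 132, 1994.

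\bibitem[Len99]{Len99} H.~W.~Lenstra, Jr. Finding small degree factors of
lacunary polynomials. In \emph{Number Theory in Progress}, de Gruyter, 1999.

\bibitem[Lob90]{Lob90} A.~Lobstein. The hardness of solving subset sum with
preprocessing. \emph{IEEE Transactions on Information Theory} 36, 1990.

\bibitem[LS11]{LS11} M.~Lohrey and B.~Steinberg. Tilings and submonoids of
metabelian groups. \emph{Theory of Computing Systems} 48, 2011.

\bibitem[OR90]{OR90} A.~Orda and R.~Rom. Shortest-path and minimum-delay
algorithms in networks with time-dependent edge-length. \emph{Journal of the ACM}
37, 1990.

\bibitem[Par92]{Par92} W.~Parry. Growth series of some wreath products.
\emph{Transactions of the AMS} 331, 1992.

\bibitem[SA27]{SA27} Stateless affine reachability over the integers is
PSPACE-complete. Preprint, arXiv:2612.48561.

\bibitem[WH20]{WH20} Z.~Wu and Q.~He. Optimal switching sequence for switched
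linear systems. arXiv:1805.04677, version of 2020.

\bibitem[Zei23]{Zei23} T.~Zeitz. NP-hardness of shortest path problems in
networks with non-FIFO time-dependent travel times. \emph{Information Processing
Letters} 179, 2023.

\end{thebibliography}
\end{document}
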